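# Finite-Sum Sampling from a Cold Start at the Cost of Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a strongly log-concave distribution on $\mathbb R^d$ whose potential is a sum of $N$ smooth convex functions with condition number $\kappa$. We give an algorithm that needs no warm start and reaches total variation error $\epsilon$ with
$$\tilde O\big(N+d+\sqrt{\kappa(N+d)}\big)$$
expected component queries, where the dependence on $1/\epsilon$ is polylogarithmic. For $d\le N$ this is $\tilde O(N+\sqrt{N\kappa})$, the cost of accelerated variance-reduced optimization. If also $\kappa\le N$, the cost is that of polylogarithmically many passes over the data, which is optimal up to logarithms. The best previous high-accuracy finite-sum bound in the literature is $\tilde O(N+\kappa\sqrt{Nd})$. The proof uses two recent theorems of convex geometry to show that a snapshot taken at an approximate sample is good enough to produce a better one.

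## 1 Introduction

A Bayesian posterior built from $N$ observations has the form
$$p^*(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^N f_i,\qquad x\in\mathbb R^d .$$
Suppose that each $f_i$ is convex and $\ell$-smooth and that $f$ is $\mu$-strongly convex, and put $\kappa=N\ell/\mu$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point. Accelerated variance reduction minimizes $f$ with $\tilde O(N+\sqrt{N\kappa})$ queries (Allen-Zhu 2017). No dimension-independent bound is better (Woodworth and Srebro 2016).

Much work has tried to bring this efficiency to sampling. SGLD (Welling and Teh 2011) subsamples the gradient. SVRG-LD and SAGA-LD (Dubey et al. 2016) subtract a snapshot of earlier gradients, and the AGLD framework (Zhang et al. 2019) analyzes such schemes together. Their guarantees are polynomial in $1/\epsilon$. At high accuracy, Lee, Shen and Tian (2021) obtained $\tilde O(N+\kappa(\sqrt{Nd}+d))$. Chen, Chewi, Daskalakis and Rakhlin (2026) improved this to $\tilde O(N+\kappa\sqrt{Nd})$ and asked for the optimal complexity.

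Two obstacles separate these bounds from the optimization rate.

- The iterates of a sampler keep fluctuating, so the gradient noise never vanishes. Friction can cancel its effect on the stationary law, but friction slows the chain.
- The amount of friction depends on the snapshot. A snapshot taken at a sample from $p^*$ turns out to be good, but at a cold start no such sample is available.

**Contributions.** We overcome both obstacles.

- We prove the cold-start bound $\tilde O(N+d+\sqrt{\kappa(N+d)})$. For $N=d=\kappa$ it is $\tilde O(N)$, whereas the high-accuracy bounds above give $\tilde O(N^2)$.
- We introduce a Gibbs sampler that randomly reweights the components around a snapshot. Its relative entropy and a measure of snapshot error contract together.
- We introduce an aggregated-gradient jump process that samples each reweighted target at the accelerated rate.

**Notation.** $C$ denotes a universal constant that may change between occurrences. We put $\Lambda=\log(eNd\kappa/\epsilon)$, and $\tilde O$ hides a fixed power of $\Lambda$. The Bregman divergence of $g$ is $D_g(x,z)=g(x)-g(z)-\langle\nabla g(z),x-z\rangle$. We abbreviate $D_i=D_{f_i}$ and $D=D_f$. For a law $\rho$, its mean is $\operatorname{bar}\rho$, and $H(\rho)=\mathrm{KL}(\rho\|p^*)$. Finally,
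$$F_h(u)=\min\{u^2/h,\ |u|\}.$$
This function is 2-Lipschitz, $|u|\le F_h(u)+h$, and $F_h(u+u')\le4F_h(u)+4F_h(u')$.

## 2 Preliminaries

### 2.1 Entropy and Transport

We use four standard facts.

**(P1)** $\mathbb E_\rho g\le \mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^g$, with equality for $\rho\propto e^g\nu$.

**(P2)** Let $\nu\propto e^{-U}$ with $U$ convex and differentiable. Every law $\rho$ has a coupling $x\sim\rho$, $z\sim\nu$ with $\mathbb E D_U(x,z)\le\mathrm{KL}(\rho\|\nu)$ (Bobkov and Ledoux 2000; Cordero-Erausquin 2002).

**(P3)** A nonnegative log-concave variable $\sigma$ with mean $h$ satisfies $\operatorname{Var}\sigma\le h^2$, $\mathbb P(\sigma>ah)\le e^{1-a}$ and $\mathbb P(\sigma<ah)\le a$ (Barlow and Proschan 1965).

**(P4)** An isotropic log-concave vector $X\in\mathbb R^n$ satisfies $\mathbb E e^{|X|/(C\sqrt n)}\le2$ (Borell's lemma).

### 2.2 Two Theorems of Convex Geometry

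The proof relies on the following two results, both from 2026 preprints.

**Fact A** (centered logarithmic Brunn–Minkowski inequality; Liu, Sun and Xiong 2026, extending OpenAI 2026a). *Let $K,L\subset\mathbb R^n$ be convex bodies with centroid at the origin and support functions $h_K,h_L$. Then*
$$\big|\{x:\langle x,u\rangle\le\sqrt{h_K(u)h_L(u)}\ \text{ for all }u\}\big|\ge\sqrt{|K|\,|L|}.$$

**Fact B** (OpenAI 2026b). *Let $\eta$ be a centered log-concave law with $\mathbb E_\eta e^{\langle u,X\rangle}\le e^{|u|^2/2}$ for all $u$. Then $\eta$ satisfies a logarithmic Sobolev inequality with a universal constant.*

By the Otto–Villani theorem, such a law satisfies $W_2^2(\rho,\eta)\le C\,\mathrm{KL}(\rho\|\eta)$ for every $\rho$.

## 3 Reweighted Aggregated Gradient Dynamics

Rescale so that $\mu=1$. The algorithm has three steps: *Reweighting*, *Sample-Searching* and *Snapshot-Updating*. Its parameters are
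$$m=\lceil\log_2(N+d)\rceil,\qquad \theta=\frac1{C_1\Lambda},\qquad T=\lceil C_1\Lambda^2\rceil,\qquad M=e^{C_2\Lambda},$$
$$\alpha=1-\frac1{\log M},\qquad \vartheta=\frac{\theta}{12\log M},\qquad \gamma=10^{-4}\vartheta,\qquad B=\gamma^{-2}.$$
Here $C_1$ and then $C_2$ are chosen as large universal constants.

A *snapshot* $S=(z,c)$ consists of an *anchor* $z\in\mathbb R^d$ and offsets $c_1,\dots,c_N\ge B$. It defines
$$y_i(x)=c_i+D_i(x,z),\qquad Y(x)=\sum_i y_i(x).$$
Thus $\nabla y_i(x)=\nabla f_i(x)-\nabla f_i(z)$ is the usual variance-reduced difference.

### 3.1 The Reweighting Step

Let $\mathsf s$ be the positive stable law with $\int e^{-wy}\,\mathsf s(dw)=e^{-\theta y^\alpha}$, and let
$$\mathsf s_y(dw)=e^{-wy+\theta y^\alpha}\,\mathsf s(dw).$$
Given $x$ and $S$, draw independent $e_i\sim\mathrm{Exp}(1)$, and then independent weights $w_i\sim\mathsf s_{y_i(x)+e_i}$. The *reweighted target* is $\nu\propto e^{-U}$, where
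$$U=\langle\nabla f(z),\cdot\rangle+\sum_i\psi_i(y_i(\cdot)),\qquad \psi_i(y)=-\log\int_y^\infty e^{-(1+w_i)s+\theta s^\alpha}\,ds. \tag{1}$$

By Bayes' rule, $\nu$ is the law of $x\sim p^*$ conditioned on $w$. Drawing $w$ and then sampling from $\nu$ is therefore a Gibbs kernel $\mathsf P_S$ that preserves $p^*$.

### 3.2 The Sample-Searching Step

We sample from $\nu$ with a jump process on $(x,v,R)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^N$. The scalar $R_i$ is a noisy record of $y_i=y_i(x)$, and it sets how often component $i$ is queried.

Let $\chi$ be the odd function with $\chi'(u)=(1-e^{B(|u|-\gamma)})_+$, so that $|\chi|\le\gamma$. Define
$$r(y)=B\big(y+\sqrt{\ell y}\big),\qquad r_i=r(\max\{R_i,B\}),\qquad \bar r_i=\tfrac12r(y_i),\qquad \tilde r_i=\min\{r_i,\bar r_i\},$$
$$\zeta_i=\operatorname{sign}(y_i-R_i),\qquad \lambda_i=\psi_i'(y_i)+\gamma\zeta_i,\qquad g_i=\lambda_i\nabla y_i,\qquad \chi_i=\chi(\langle g_i,v\rangle/r_i).$$
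The process has three kinds of motion.

- **Flow:** $\dot x=v$ and $\dot v=-\nabla f(z)$.
- **Kick $i$**, at rate $r_i(1+\chi_i)$: set $v\leftarrow v-\mathsf e\,g_i/r_i$ with a fresh $\mathsf e\sim\mathrm{Exp}(1)$.
- **Renewal $i$**, at rate $\tilde r_i$: redraw $R_i$ from the density $\frac\gamma2e^{-\gamma|R_i-y_i|}$.

To simulate it exactly, give component $i$ a Poisson clock of the known rate $3r_i$. When the clock rings, query $f_i$ at $x$. Then kick with probability $(1+\chi_i)/3$, renew with probability $\tilde r_i/(3r_i)$, and otherwise do nothing.

An *epoch* draws $v\sim\mathcal N(0,I)$, renews every $R_i$, and runs the process for an independent time with density $(6-t)/18$ on $[0,6]$. The procedure $\mathrm{Step}(x,S)$ draws the weights, replaces $x$ by a draw from $\mathcal N(x,I/\kappa)$, runs $\lceil4\log M\rceil$ epochs, and returns the position.

### 3.3 The Snapshot-Updating Step

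The algorithm stores one snapshot $S_t$ per round. Every call below uses fresh randomness.

> **Algorithm 1.** Input: a point $x_0$.
>
> $\mathrm{Draw}(t)$: Draw $x\sim\rho_0=\mathcal N(x_0,(2\kappa)^{-2}I)$. For $s=0,\dots,t-1$, set $x\leftarrow\mathrm{Step}(x,S_s)$. Return $x$.
>
> $\mathrm{Snap}(t)$:
> 1. If $t=0$, set $z=\mathrm{Draw}(0)$. Otherwise set $z=\mathrm{Step}(\mathrm{Draw}(t-1),\mathrm{Snap}(t-1))$.
> 2. Obtain *pilots* $x^1,\dots,x^m$ from $m$ calls to $\mathrm{Draw}(t)$.
> 3. Return $(z,c)$ with $c_i=B+\sum_{l}D_i(x^l,z)$.
>
> Main: For $t=0,\dots,T-1$, store $S_t=\mathrm{Snap}(t)$. Output $\mathrm{Draw}(T)$.

The anchor in round $t$ is built with a fresh snapshot in place of $S_{t-1}$. This averages its law over that snapshot, which the analysis needs. In total there are $O(mT^3)$ calls to Step.

## 4 Theoretical Analysis

This section states the guarantees. The proofs are in the Appendix.

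### 4.1 Analysis for strongly convex $f$

**Assumption 1.** Each $f_i$ is convex and has an $\ell$-Lipschitz gradient.

**Assumption 2.** The sum $f$ is $\mu$-strongly convex.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and let $|\nabla f(x_0)|^2\le\mu d$. Algorithm 1, with the query cap given in Appendix E, outputs a point whose law is within $\epsilon$ of $p^*$ in total variation. Its expected number of queries is at most*
$$C\Lambda^C\big(N+d+\sqrt{\kappa(N+d)}\big).$$

**Remark 1.** Accelerated variance reduction finds such an $x_0$ with $\tilde O(N+\sqrt{N\kappa})$ queries, up to a logarithm of the initial optimality gap.

**Remark 2.** For $d,\kappa\le N$ and $\epsilon\le1/10$, the bound is optimal up to logarithms. Take $f_i=|x|^2/(2N)$ and $x_0=0$, and add $\pm x_1$ to one random component. The two targets are more than $0.68$ apart in total variation. A sampler must therefore find that component with constant probability, which takes $\Omega(N)$ queries.

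**Remark 3.** The same bound holds for the goal $\sqrt\mu\,W_2\le\epsilon$. Run the algorithm to total variation accuracy $(\epsilon/2d)^C$. Then project the output onto the ball about $x_0$ of radius $C\sqrt{(d+\log(1/\epsilon))/\mu}$.

The proof of Theorem 1 has two parts. The first concerns the *ideal* algorithm, in which every Step samples exactly from $\nu$.

**Proposition 1.** *The output law of the ideal algorithm is within $\epsilon/2$ of $p^*$ in total variation.*

For the second part, call a Step *regular* if
$$\max_i w_i\le1\qquad\text{and}\qquad \sum_i c_i+8\kappa\big(d+|\nabla f(z)|^2\big)\le M/4. \tag{2}$$

**Proposition 2.** *Fix the input $x$, the snapshot and the weights of a regular Step. Let $K_0=\mathrm{KL}(\mathcal N(x,I/\kappa)\|\nu)$ and $V=N+d+Y(x)+K_0$. The output has relative entropy at most $(K_0+20)/M$ with respect to $\nu$. The expected number of queries is at most $C\Lambda^C(V+\sqrt{\kappa V})$.*

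The two parts balance each other. Reweighting gives $\psi_i$ curvature $\vartheta/y$, which is enough to absorb the friction of the kicks. When the anchor is good, the weights still reveal so little about $x$ that the Gibbs chain mixes quickly.

### 4.2 Extension to general convex $f$

**Corollary 1.** *Let Assumption 1 hold and let $\mathbb E_{p^*}|x|^2\le\mathsf R^2$. Given a starting point as in Theorem 1 for $f+\epsilon|x|^2/(2\mathsf R^2)$, total variation error $2\epsilon$ can be reached with $\tilde O\big(N+d+\mathsf R\sqrt{N\ell(N+d)/\epsilon}\big)$ expected queries.*

Indeed, the regularized density is at least $e^{-\epsilon|x|^2/(2\mathsf R^2)}p^*(x)$, so it is within $\epsilon/2$ of $p^*$. Its condition number is $1+N\ell\mathsf R^2/\epsilon$.

## 5 Related Work

The closest results are the finite-sum bounds of Lee, Shen and Tian (2021) and Chen, Chewi, Daskalakis and Rakhlin (2026). Both use the proximal sampler, a Gibbs chain that observes $x$ through Gaussian noise. Our outer chain borrows that structure but observes the component Bregman divergences.

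Full-gradient samplers cost $N$ queries per gradient. Chen, Chewi, Lu and Zhang (2026) need $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start. OpenAI (2026c) needs $d^{o(1)}$ gradients for $\kappa=2$ and constant accuracy. Such methods can be preferable when $d\gg N$. Zhou and Suzuki (2026) rule out polylogarithmic dimension dependence for $N=1$, so the optimization rate cannot hold for all $d$.

Piecewise deterministic samplers that query one factor at a time, with control variates and thinning, go back to Bouchard-Côté, Vollmer and Doucet (2018) and Bierkens, Fearnhead and Roberts (2019). Lemma 8 below is a version of the Wasserstein method for entropic hypocoercivity of Lu (2026). See Monmarché and Wang (2026) and Lu and Luo (2026) for entropy decay of piecewise deterministic samplers. The comparison of forward and backward paths in Lemma 7 is standard in statistical physics (Crooks 1999). Our measure of anchor quality is modeled on the infimum-convolution inequalities of Maurey (1991).

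## 6 Conclusion and Future Work

With at least as many data points as parameters, a strongly log-concave finite sum can be sampled from a cold start at the rate of accelerated optimization, up to logarithms. We have shown a matching lower bound only for $d,\kappa\le N$. The logarithmic factors are large, and we make no claim about practical performance. It would be interesting to remove the additive $d$ and to reach the same rate with sequential data access.

## Appendix

Throughout, $\mu=1$ and $\kappa=N\ell$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$.

### A. Properties of the reweighting

**Lemma 1.** *Let $y,y'\ge B$.*

1. *We have $\frac12\le\psi_i'(y)\le1+w_i$ and $0\le\psi_i''(y)\le1/y$. If $y\le M$, then $\psi_i''(y)\ge\vartheta/y$. Moreover, $U-f/2$ is convex.*
2. *We have $\mathrm{KL}(\mathsf s_y\|\mathsf s_{y'})\le\theta F_y(y'-y)$ and $\mathsf s_y(w>1)\le e^{-B/4}$.*

*Proof.* (1) Put $g(s)=(1+w_i)s-\theta s^\alpha$, and let $\mathsf e\ge0$ have density proportional to $\exp(-g(y+\mathsf e))$. Then
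$$\psi_i'(y)=\mathbb Eg'(y+\mathsf e),\qquad \psi_i''(y)=\mathbb Eg''(y+\mathsf e)-\operatorname{Var}g'(y+\mathsf e).$$
Since $\frac12\le g'\le1+w_i$, the bounds on $\psi_i'$ follow. Also $\mathsf e$ is stochastically smaller than an exponential variable of mean 2. The function $g''(s)=\theta\alpha(1-\alpha)s^{\alpha-2}$ is convex and decreasing, so
$$g''(y)\ge\psi_i''(y)\ge g''(y+2)-8g''(y)^2\ge\tfrac12g''(y).$$
For $y\le M$ we have $y^{\alpha-1}\ge1/e$, which gives $\psi_i''(y)\ge\vartheta/y$. Up to an affine function, $U-f/2$ is a sum of convex nondecreasing functions of the convex functions $y_i$, so it is convex.

(2) With $t=y'/y$, the relative entropy equals $\theta y^\alpha[1+\alpha(t-1)-t^\alpha]$. The bracket is at most $F_1(t-1)$. For $t\le1$ this follows from the binomial series, and for $t\ge1$ from Taylor's theorem and $t^\alpha\ge1$. The tail bound follows from $\mathbb E_{\mathsf s_y}e^{wy/2}\le e^{\theta y}$. ∎

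### B. Good anchors reveal little information

For measurable $\phi:\mathbb R^d\to[0,\infty]$, put
$$Q\phi(z)=\inf_x\{\phi(x)+D(x,z)\},\qquad \mathsf c(\phi)=-\log\mathbb E_{p^*}e^{-\phi}.$$
The *defect* of an anchor law $a$ is
$$\operatorname{def}(a)=\sup\{\mathbb E_aQ\phi-4\,\mathsf c(\phi):\ \mathsf c(\phi)<\infty\}\ge0 .$$
Let $G=d\log(2e\kappa)$. In this section we fix $a$ and $k\in[1,10G]$ with $\operatorname{def}(a)\le k$.

We lift the target to dimension $n=d+N$. Let
$$P=\{X=(x,s):s_i\ge f_i(x)\text{ for all }i\}.$$
For a law $\rho$ on $\mathbb R^d$, let $\hat\rho$ be the law of $(x,(f_i(x)+e_i)_i)$, where $x\sim\rho$ and the $e_i$ are independent standard exponentials. The lift $\hat p$ of $p^*$ is log-concave, with density proportional to $e^{-\sum s_i}$ on $P$. Also $\mathrm{KL}(\hat\rho\|\hat p)=H(\rho)$.

For each index $j=(i,z)\in\{1,\dots,N\}\times\mathbb R^d$, define the affine function
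$$\sigma_j(X)=s_i-f_i(z)-\langle\nabla f_i(z),x-z\rangle=D_i(x,z)+e_i .$$
It is nonnegative on $P$. Write $b=\operatorname{bar}\hat p$ and $h_j=\sigma_j(b)\ge1$. Let $q$ be the product of counting measure in $i$ and the law $a$ in $z$, and set
$$\Phi(u)=\int F_{h_j}(\langle\nabla\sigma_j,u\rangle)\,q(dj).$$

We first bound $\Phi$ on differences of means, and then extend the bound to couplings.

**Lemma 2.** *We have $\int h_j\,dq\le N+6d+2k$. Every law $\eta$ with $K=\mathrm{KL}(\eta\|\hat p)<\infty$ satisfies*
$$\Phi(\operatorname{bar}\eta-b)\le24K+12k .$$

*Proof.* Let $\bar x=\operatorname{bar}p^*$ and $\phi(x)=\frac12f(2x-\bar x)+\frac12\mathbb E_{p^*}f-f(x)$. By convexity $\phi\ge0$. We have
$$\phi(x)+D(x,z)=\tfrac12D(2x-\bar x,z)+\tfrac12\mathbb E_{p^*}D(\cdot,z),$$
and $\mathbb E_{p^*}e^{-\phi}=2^{-d}\,\mathbb E_{p^*}e^{(f-\mathbb E_{p^*}f)/2}\ge2^{-d}$. The definition of the defect gives $\mathbb E_{p^*\otimes a}D\le8d\log2+2k$, which proves the first claim.

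For the second claim, $b'=\operatorname{bar}\eta$ exists by (P1) and (P4), and it lies in the interior of $P$. Put
$$\delta_j=\tfrac12\Big(\sqrt{\sigma_j(b')}-\sqrt{h_j}\Big)^2,\qquad P^\delta=\{X:\sigma_j(X)\ge\delta_j\text{ for all }j\}\subset P.$$
We show that
$$\hat p(P^\delta)\ge e^{-K/2}. \tag{3}$$

For $u\in\operatorname{int}P$ and an integer $t\ge2$, let
$$\mathcal K_t(u)=\Big\{(X_1,\dots,X_t):\ \sum_lX_l=0,\ \ u+X_l\in P\text{ for all }l\Big\}.$$
Since $f$ is coercive, this is a convex body in the subspace $\{\sum_lX_l=0\}$. It is invariant under permutations of the $X_l$, so its centroid is the origin.

On $\mathcal K_t(u)$ we have $-\langle\nabla\sigma_j,X_l\rangle\le\sigma_j(u)$. Apply Fact A to $\mathcal K_t(b)$ and $\mathcal K_t(b')$. Every point of the resulting body satisfies $-\langle\nabla\sigma_j,X_l\rangle\le\sqrt{\sigma_j(b)\sigma_j(b')}$ for all $j$ and $l$. Equivalently, $\frac{b+b'}2+X_l\in P^\delta$ for all $l$.

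Let $p_t$ be the density of the mean of $t$ independent samples from $\hat p$. Let $p_t^\delta$ be its subdensity on the event that all samples lie in $P^\delta$. Because $\log\hat p$ is affine on $P$, the volume inequality yields
$$\sqrt{p_t(b)\,p_t(b')}\le p_t^\delta\big(\tfrac{b+b'}2\big)\le t^n\|\hat p\|_\infty\,\hat p(P^\delta)^{t-1}.$$

The Laplace transform of a log-concave density has open domain. Hence some exponential tilt of $\hat p$ has mean $b'$, and by (P1) its relative entropy is at most $K$. The local central limit theorem, applied to $\hat p$ and to this tilt, gives $p_t(b)\ge1$ and $p_t(b')\ge e^{-tK}$ for large $t$. Taking $t$-th roots and letting $t\to\infty$ proves (3).

Now take $\phi(x)=\sum_i\sup_z\{\delta_{i,z}-D_i(x,z)\}$. Then $\phi\ge0$, $\mathbb E_{p^*}e^{-\phi}=\hat p(P^\delta)$ and $Q\phi(z)\ge\sum_i\delta_{i,z}$. Therefore $\int\delta_j\,dq\le2K+k$. The claim follows from $F_h(u)\le6(\sqrt{h+u}-\sqrt h)^2$. ∎

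The next lemma allows an additive error in Fact B.

**Lemma 3.** *Let $\eta_0$ be a compactly supported log-concave law such that $|\operatorname{bar}\eta|^2\le\mathrm{KL}(\eta\|\eta_0)+k$ for all $\eta$. Then*
$$W_2^2(\eta_1,\eta_2)\le C\big(\mathrm{KL}(\eta_1\|\eta_0)+\mathrm{KL}(\eta_2\|\eta_0)+k\big).$$

*Proof.* By (P1), $\Psi(u)=\log\mathbb E_{\eta_0}e^{\langle u,X\rangle}\le|u|^2/4+k$. So $\Psi(u)-|u|^2/2$ has a maximizer $u_*$, which satisfies $|u_*|^2\le4k$ and $\nabla\Psi(u_*)=u_*$. Maximality says that
$$\Psi(u_*+u)-\Psi(u_*)-\langle u,u_*\rangle\le|u|^2/2\qquad\text{for all }u .$$
Thus the tilt $\eta_*\propto e^{\langle u_*,\cdot\rangle}\eta_0$, once centered, satisfies the hypothesis of Fact B on its affine hull. Furthermore,
$$\mathrm{KL}(\eta\|\eta_*)=\mathrm{KL}(\eta\|\eta_0)-\langle u_*,\operatorname{bar}\eta\rangle+\Psi(u_*)\le2\,\mathrm{KL}(\eta\|\eta_0)+4k .$$
Conclude by the triangle inequality through $\eta_*$. ∎

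**Lemma 4.** *Any laws $\eta_1,\eta_2$ on $P$ have a coupling with*
$$\mathbb E\,\Phi(X_1-X_2)\le C\Lambda\big(\mathrm{KL}(\eta_1\|\hat p)+\mathrm{KL}(\eta_2\|\hat p)+k\big).$$

*Proof.* **Step 1: reduction to finitely many indices.** Let $\|u\|=|\operatorname{Cov}(\hat p)^{-1/2}u|$ and $\bar h=\int h_j\,dq$. By (P3), $|\langle\nabla\sigma_j,u\rangle|\le h_j\|u\|$. Hence
$$\Phi(u)=\int_0^{\|u\|}F_1'(s)\int\mathbf 1\{|\langle\nabla\sigma_j/h_j,u\rangle|>s\}\,h_j\,q(dj)\,ds .$$
Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. So the probability measure $h_jq(dj)/\bar h$ has an empirical approximation on $I$ points whose error on all these events is at most $C\sqrt{n/I}$.

Take $I=\lceil C\bar h^2n^2\rceil$, so that $\log I\le C\Lambda$ by Lemma 2. We obtain weights $q_j$ on $I$ indices for which
$$\Phi'(u)=\sum_jq_jF_{h_j}(\langle\nabla\sigma_j,u\rangle)\qquad\text{satisfies}\qquad|\Phi'(u)-\Phi(u)|\le\|u\|/\sqrt n .$$
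By (P1) and (P4), $\mathbb E_\eta\|X-b\|\le C\sqrt n\,(\mathrm{KL}(\eta\|\hat p)+1)$. It therefore suffices to prove the lemma for $\Phi'$, and Lemma 2 gives
$$\Phi'(\operatorname{bar}\eta-b)\le C\big(\mathrm{KL}(\eta\|\hat p)+k\big). \tag{4}$$

**Step 2: a partition with small entropy.** Put $A=1+2\log(2I)$. For a convex set $Z$, let $b_Z=\operatorname{bar}\hat p(\cdot|Z)$.

Given $X$, start with $Z=P$. While some index has $\sigma_j(X)>A\sigma_j(b_Z)$, take the first such index and replace $Z$ by $Z\cap\{\sigma_j>A\sigma_j(b_Z)\}$. Call the final set $Z(X)$.

At most $I^t$ sets can occur after $t$ replacements. By (P3), each has measure at most $(2I)^{-2t}$. So the procedure stops almost surely, and $\sum_Z\hat p(Z)^{1/2}\le2$.

Let $X\sim\eta$ and $K=\mathrm{KL}(\eta\|\hat p)$. Since $\mathbb E_{\hat p}\,\hat p(Z(X))^{-1/2}\le2$, (P1) and Gibbs' inequality give
$$\mathbb E\log\frac1{\hat p(Z(X))}\le2K+2,\qquad \operatorname{Ent}Z(X)\le K+2, \tag{5}$$
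where Ent is Shannon entropy. Let $\eta_Z$ be the law of $X$ given $Z(X)=Z$. Then $\mathbb E\,\mathrm{KL}(\eta_Z\|\hat p)\le2K+2$.

**Step 3: transport of each piece.** Put $L_j=A(h_j+\sigma_j(b_Z))$ and
$$\mathcal B_Z=\{X\in P:\sigma_j\le L_j\text{ for all }j\},\qquad \mathcal B=\{X\in P:\sigma_j\le Ah_j\text{ for all }j\}.$$
The law $\eta_Z$ is supported on $\mathcal B_Z\supset\mathcal B$, and $\hat p(\mathcal B)\ge3/4$ by (P3).

For $|u|\le L_j$ we have $u^2/L_j\le F_{h_j}(u)$. Consider the image of $\hat p(\cdot|\mathcal B_Z)$ under the affine map
$$X\mapsto\big(\sqrt{q_j/L_j}\,(\sigma_j(X)-h_j)\big)_j .$$
Every law on the image lifts to $\mathcal B_Z$ with the same relative entropy. By (4), the image therefore satisfies the hypothesis of Lemma 3 after scaling by a universal constant. Lifting the resulting coupling gives $X\sim\eta_Z$ and $X'\sim\hat p(\cdot|\mathcal B)$ such that the differences $u_j=\sigma_j(X)-\sigma_j(X')$ obey
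$$\mathbb E\sum_jq_ju_j^2/L_j\le C\big(\mathrm{KL}(\eta_Z\|\hat p)+k\big).$$

If $\sigma_j(b_Z)\le2h_j$, then $F_{h_j}(u_j)\le3Au_j^2/L_j$. Otherwise $F_{h_j}(u_j)\le L_j\le3AF_{h_j}(\sigma_j(b_Z)-h_j)$. Applying (4) to $\hat p(\cdot|Z)$, we get
$$\mathbb E\,\Phi'(X-X')\le CA\big(\mathrm{KL}(\eta_Z\|\hat p)-\log\hat p(Z)+k\big).$$

Average over $Z$ and use (5). This couples $\eta$ to the fixed law $\hat p(\cdot|\mathcal B)$ at cost $CA(K+k)$. Gluing two such couplings completes the proof. ∎

For a snapshot $S$, let $\rho^S$ denote the law of the weights $w$ when $x\sim\rho$.

**Lemma 5.** *Build $S$ from an anchor with law $a$ and $m$ pilots with law $\rho$, all independent, where $H(\rho)\le k$. If $C_1$ is large enough, then all fixed laws $\rho_1,\rho_2$ satisfy*
$$\mathbb E_S\,\mathrm{KL}(\rho_1^S\|\rho_2^S)\le\tfrac1{100}\big(H(\rho_1)+H(\rho_2)+k\big).$$

*Proof.* Couple $\hat\rho_1$ and $\hat\rho_2$ by Lemma 4, independently of $S$, and put $u_j=\sigma_j(X_1)-\sigma_j(X_2)$. By joint convexity and Lemma 1, the left side is at most $\theta\,\mathbb E\sum_iF_{c_i}(u_{i,z})$.

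We have $F_c(u)\le10F_h(u)+h\mathbf 1\{c<h/10\}$, and $\theta=1/(C_1\Lambda)$. So it remains to show that
$$\int h_j\,\mathbb P(c_i<h_j/10\mid z)\,q(dj)\le C\Lambda k .$$

Only indices with $h_j>10B$ contribute. For these, the probability is at most $p_j^m$, where $p_j=\rho(D_i(\cdot,z)<h_j/10)$. By Lemma 2, the indices with $p_j\le\frac12$ contribute at most $2^{-m}\int h_j\,dq\le Ck$.

If $p_j>\frac12$, then $\hat\rho(\sigma_j<0.2h_j)\ge0.4$. On the other hand, $\hat p(\sigma_j<0.3h_j)\le0.3$ by (P3). Every coupling $(X,X')$ of $\hat\rho$ and $\hat p$ therefore has $\mathbb EF_{h_j}(\sigma_j(X)-\sigma_j(X'))\ge h_j/1000$. By Lemma 4, these indices contribute at most $C\Lambda k$. ∎

### C. Proof of Proposition 1

Let $\mathcal F_t=\sigma(S_0,\dots,S_{t-1})$. Given $\mathcal F_t$, the ideal $\mathrm{Draw}(t)$ has law $\rho_t=\rho_0\mathsf P_{S_0}\cdots\mathsf P_{S_{t-1}}$. The anchor of $\mathrm{Snap}(t)$ has law $a_t$, where
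$$a_0=\rho_0,\qquad a_{t+1}=\mathbb E[\rho_{t+1}\mid\mathcal F_t].$$
We track $k_t=1+H(\rho_t)+\operatorname{def}(a_t)$.

**Initialization.** We have $f(x)-f^*\le\frac12|\nabla f(x)|^2\le d+\kappa^2|x-x_0|^2$. It follows that $\rho_0\le e^Gp^*$. By invariance, $\rho_t,a_t\le e^Gp^*$ for all $t$.

Convexity gives $\frac12(f(x)-f^*)\ge f(\frac{x+x^*}2)-f^*$, and so $\mathbb E_{p^*}e^{(f-f^*)/2}\le2^d$. By (P1),
$$\mathbb E_\rho(f-f^*)\le2H(\rho)+2d\log2. \tag{6}$$
Also $D(x,z)\le2(f(x)-f^*)+\frac32|\nabla f(z)|^2$ and $\mathbb E_{\rho_0}|\nabla f|^2\le3d$.

Let $p_\phi\propto e^{-\phi}p^*$, so that $\mathsf c(\phi)=\mathbb E_{p_\phi}\phi+H(p_\phi)$. Bound the infimum in $Q\phi$ by the average over $x\sim p_\phi$. The last three estimates then give $\operatorname{def}(a_0)\le8d$. Hence $k_0\le10G$.

**One round.** Suppose that $k_t\le10G$, and condition on $\mathcal F_t$. Data processing and Lemma 5 show that every $\mathcal F_t$-measurable law $\rho'$ satisfies
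$$\mathbb E\,H(\rho'\mathsf P_{S_t})\le\tfrac1{100}\big(H(\rho')+k_t\big). \tag{7}$$

To bound the new defect, fix $\phi\ge0$ and a reweighted target $\nu$. Apply (P2) to $\nu_\phi\propto e^{-\phi}\nu$. Since $D_U\ge D/2$,
$$-\log\mathbb E_\nu e^{-\phi}=\mathbb E_{\nu_\phi}\phi+\mathrm{KL}(\nu_\phi\|\nu)\ge\mathbb E\big[\phi(x)+\tfrac12D(x,z')\big]\ge\tfrac12\mathbb E_\nu Q\phi .$$
By Bayes' rule, the left side equals $\mathsf c(\phi)+\log\big(d(p^*)^S/dp_\phi^S\big)(w)$. Averaging over $S$ and $w\sim\rho_t^S$ gives
$$\tfrac12\mathbb E_{a_{t+1}}Q\phi\le\mathsf c(\phi)+\mathbb E_S\big[\mathrm{KL}(\rho_t^S\|p_\phi^S)-\mathrm{KL}(\rho_t^S\|(p^*)^S)\big].$$
Drop the negative term, apply Lemma 5, and use $H(p_\phi)\le\mathsf c(\phi)$. We obtain
$$\operatorname{def}(a_{t+1})\le k_t/25. \tag{8}$$
In particular $k_{t+1}\le10G$, so (7) and (8) hold in every round.

**Convergence.** By (7) and (8), $\mathbb E[k_{t+1}\mid\mathcal F_t]\le1+0.06k_t$. This is at most $k_t/2$ when $k_t>4$. So the first time $\tau$ with $k_\tau\le4$ satisfies $\mathbb P(\tau>t)\le10G\,2^{-t}$. Since $H(\rho_t)$ never increases, (8) gives $k_t\le7$ for all $t\ge\tau$.

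Fix $t$ and work on the event $\{\tau\le t\}$. Write $\rho_t-p^*=\Delta_t(\rho_+-\rho_-)$, where $\Delta_t=\mathrm{TV}(\rho_t,p^*)$ and $\rho_\pm$ are mutually singular laws. If $\Delta_t\ge\epsilon/16$, then $H(\rho_\pm)\le G+\log(16/\epsilon)$.

Apply the next $s=\lceil C\Lambda\rceil$ kernels to $\rho_\pm$. By (7), both resulting laws have expected relative entropy at most $1/8$. Pinsker's inequality gives
$$\mathbb E[\Delta_{t+s}\mid\mathcal F_t]\le\Delta_t/2+\epsilon/16 .$$
This also holds when $\Delta_t<\epsilon/16$, because $\Delta_t$ never increases. Iterating $O(\Lambda)$ times yields $\mathbb E\Delta_T\le\epsilon/2$. ∎

### D. Proof of Proposition 2

Fix a regular Step. By Lemma 1, $\frac12\le\psi_i'\le2$ and $0\le\lambda_i\le3$. Convexity and smoothness give $|\nabla y_i|^2\le2\ell y_i$. Hence $|g_i|^2\le18\ell y_i$, and $U$ is $\frac12$-strongly convex and $4\kappa$-smooth.

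Write $y_i'=y_i(x')$. We use the identity and the bound
$$D_U(x',x)=\sum_i\big[D_{\psi_i}(y_i',y_i)+\psi_i'(y_i)D_i(x',x)\big],\qquad D_{\psi_i}(y',y)\ge\frac{\vartheta(y-y')^2}{2\max\{y,y'\}}\quad(y,y'\le M). \tag{9}$$

**Lemma 6.** *If $K=\mathrm{KL}(\rho\|\nu)$, then $\mathbb E_\rho[Y\mathbf 1\{Y>M\}]\le8K+1/M$, and*
$$\max\{\mathbb E_\rho Y,\mathbb E_\nu Y\}\le2\min\{\mathbb E_\rho Y,\mathbb E_\nu Y\}+C(K+1)/\vartheta .$$

*Proof.* The law $\nu'\propto e^{Y/4}\nu$ has a $\frac14$-strongly convex potential whose gradient at $z$ is $\nabla f(z)$. Integration by parts gives $\mathbb E_{\nu'}|x-z|^2\le8d+16|\nabla f(z)|^2$. By (P1) and (2),
$$\log\mathbb E_\nu e^{Y/4}\le\tfrac14\mathbb E_{\nu'}Y\le M/16 .$$
So $\mathbb E_\nu\exp(\frac18Y\mathbf 1\{Y>M\})\le1+e^{-M/16}$, and (P1) proves the first claim.

For $y,y'\le M$, (9) gives $\max\{y,y'\}\le2\min\{y,y'\}+8D_{\psi_i}(y',y)/\vartheta$. Sum this under the coupling of (P2), and bound the terms exceeding $M$ by the first claim. ∎

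Consider one epoch, started from a law $\rho$ with all moments finite and finite relative entropy. We run it on $[0,6]$.

The process is well defined. We have $r_i\ge1$, and $|g_i|$ grows at most linearly in $x$. So the generator maps $(1+|x|^2+|v|^2)^p$ to at most a constant multiple of itself, uniformly in $R$. The renewal rates and the moments of the renewed values are bounded by polynomials in $|x|$. Gronwall's inequality then shows that all moments stay finite and that there is no explosion.

Let $K(t)$ be the relative entropy of $(x_t,v_t,R_t)$ with respect to
$$\Pi\propto e^{-\mathcal H},\qquad \mathcal H=U(x)+\tfrac12|v|^2+\gamma\sum_i|R_i-y_i(x)| .$$
Then $K(0)=\mathrm{KL}(\rho\|\nu)$. Call $i$ *stale* if $R_i<y_i/2$. If $i$ is not stale, then $r_i\ge\bar r_i=\tilde r_i$.

**Lemma 7.** *For $t\le6$ and measurable functions $\beta_i(s,x)$ and $\beta_i'(s,x,R)$ with values in $[-1,1]$,*
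$$K(t)\le K(0)+\frac6M+\mathbb E\int_0^t\sum_i\Big[\bar r_i(\beta_i^2-\beta_i\zeta_i)+r_i(\beta_i'^2-\beta_i'\chi_i)-y_i\mathbf 1\{i\text{ stale}\}\Big]ds .$$

*Proof.* Let $\mathsf J$ be the jump kernel, with jumps labeled by type. Let $\check{\mathsf J}$ be any time-dependent kernel such that
$$\Pi(d\omega)\,\mathsf J(\omega,d\omega')=e^{\Gamma(\omega,\omega')}\,\Pi(d\omega')\,\check{\mathsf J}(\omega',d\omega).$$
Compare our process with the one that starts from $\Pi$ at time $t$ and runs backward with jump kernel $\check{\mathsf J}$. Write $|\mathsf J|$ and $|\check{\mathsf J}|$ for the total rates. The logarithm of the ratio of the path densities is
$$\log\frac{d\rho}{d\nu}(x_0)+\sum_{\text{jumps}}\Gamma+\int_0^t\big(\dot{\mathcal H}+|\check{\mathsf J}|-|\mathsf J|\big)\,ds ,$$
where $\dot{\mathcal H}=\sum_i\langle g_i,v\rangle$ is the derivative along the flow. By data processing,
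$$K(t)\le K(0)+\mathbb E\int_0^t\Big(\sum_i\langle g_i,v\rangle+\int\Gamma\,d\mathsf J+|\check{\mathsf J}|-|\mathsf J|\Big)ds. \tag{10}$$
We now choose $\check{\mathsf J}$ for each component and drop the index $i$.

*Kicks.* If $g=0$ there is no kick, and the bound (11) below is trivial. Otherwise put $\delta=|g|/r$, $u=\langle g,v\rangle/r$ and $\bar\chi(u)=u-\chi(u)$. Under $\Pi$, given $(x,R)$, the variable $u$ is $\mathcal N(0,\delta^2)$. A kick sends $u$ to $u'=u-\delta^2\mathsf e$. Choose
$$\check{\mathsf J}(u',du)=re^{\beta'}\,\frac{1+\chi(u)}{\delta^2}\exp\Big(-\delta^{-2}\int_{u'}^u(1+\chi)\Big)\mathbf 1\{u>u'\}\,du .$$
Its total rate is $re^{\beta'}$, and $\Gamma=-\beta'-\delta^{-2}\int_{u'}^u\bar\chi$. The mean of $\Gamma$ over $\mathsf e$ is $-\beta'-\mathbb E\bar\chi(u')$. Together with $\langle g,v\rangle=ru$, the contribution to (10) is
$$r\big[e^{\beta'}-1-\beta'-\beta'\chi(u)+E\big],\qquad E=(1+\chi(u))\,\delta^2\,\mathbb E\bar\chi'(u')-\chi(u)\bar\chi(u).$$
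Here $\bar\chi'(u)=\min\{1,e^{B(|u|-\gamma)}\}$ and $\chi\bar\chi\ge0$, so $E\le2\delta^2$ always.

If $i$ is stale, we use $\tilde r\ge r(B)/2\ge B\sqrt\ell/2$. This gives $rE\le36\ell y/\tilde r\le144\gamma^4\tilde ry$.

If $i$ is not stale, then $\delta^2\le72\gamma^4$ and $r\delta^2\le36\ell/B$. Since $\log\bar\chi'$ is $B$-Lipschitz,
$$E\le4\delta^2\bar\chi'(u)-\chi(u)\bar\chi(u).$$
For $|u|\ge\gamma/2$ we have $|\chi(u)|\ge\gamma/4$ and $|\bar\chi(u)|\ge\bar\chi'(u)/(2B)$, so $E\le0$. For $|u|<\gamma/2$ we have $rE\le\ell e^{-1/(2\gamma)}$. Thus the kicks contribute at most
$$r(\beta'^2-\beta'\chi_i)+\ell e^{-1/(2\gamma)}+144\gamma^4\tilde ry\,\mathbf 1\{\text{stale}\}. \tag{11}$$

*Renewals.* Let $\Pi_y$ be the renewal law, and put $\tilde\beta(R)=\beta\zeta+\frac14\gamma y\,\mathbf 1\{R<y/2\}$. Choose
$$\check{\mathsf J}(R',dR)=\tilde r(R)\,e^{\tilde\beta(R)}\,\Pi_y(dR),$$
so that $\Gamma=-\tilde\beta(R)$. Under $\Pi_y$ the sign $\zeta$ is symmetric, and staleness has probability $\frac12e^{-\gamma y/2}$. Hence $|\check{\mathsf J}|\le\bar r(1+\beta^2+2e^{-\gamma y/4})$.

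Since $\bar r\le(y/B)\tilde r$, the contribution $|\check{\mathsf J}|-\tilde r(1+\tilde\beta)$ is at most
$$\bar r(\beta^2-\beta\zeta)+r(y)e^{-\gamma y/4}+(2\gamma^2-\gamma/4)\,\tilde ry\,\mathbf 1\{\text{stale}\}. \tag{12}$$

The stale terms in (11) and (12) add up to at most $-\gamma\tilde ry/5\le-y$. Also $r(y)e^{-\gamma y/4}\le B^2(1+\sqrt\ell)e^{-1/(4\gamma)}$, and $e^{-1/(4\gamma)}\le M^{-3}$. So the exponentially small terms sum over $i$ to at most $1/M$. ∎

The drift of $v_t$ is
$$A_t=-\nabla f(z)-\sum_i(1+\chi_i)g_i=-\nabla U(x_t)-\sum_i(\gamma\zeta_i+\lambda_i\chi_i)\nabla y_i. \tag{13}$$

Let $\xi$ be independent of the process, with density $\varphi\propto\exp(-\sqrt{1+|\xi|^2/\varsigma^2})$. Let $\tilde\rho_t$ be the density of $\tilde x_t=x_t+\xi$. Let $\mathcal T_t$ be the Brenier map from $\tilde\rho_t$ to $\nu$, and put $x_t'=\mathcal T_t(\tilde x_t)$.

**Lemma 8.** *As $\varsigma\to0$,*
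$$0\le2K(0)+\int_0^6(6-t)\Big\{2K(t)-3\,\mathrm{KL}(\tilde\rho_t\|\nu)-\mathbb ED_U(x_t',x_t)+\mathbb E\langle A_t+\nabla U(x_t),x_t-x_t'\rangle\Big\}dt+o(1).$$

*Proof.* Conditionally on $\tilde x_t$, let $\bar v$ and $\Theta$ be the mean and covariance of $v_t$, and let $\bar A$ be the mean of $A_t$. Differentiating $\mathbb E\varphi(\cdot-x_t)$ and $\mathbb E[v_t\varphi(\cdot-x_t)]$ gives
$$\partial_t\tilde\rho+\nabla\cdot(\tilde\rho\bar v)=0,\qquad \partial_t\bar v+(\bar v\cdot\nabla)\bar v=\bar A-\tilde\rho^{-1}\nabla\cdot(\tilde\rho\Theta).$$
Because $|\nabla\varphi|\le\varphi/\varsigma$, the last term is bounded by a constant times $\mathbb E[|v_t|^2\mid\tilde x_t]$. It is therefore square integrable.

The field $\bar v$ is locally Lipschitz and integrable. So its flow $X_t$, started from $\tilde\rho_0$, exists almost surely and has law $\tilde\rho_t$ (Ambrosio, Gigli and Savaré 2008, §8.1). The second equation above gives $\ddot X_t$.

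Put $W(t)=\frac12W_2^2(\tilde\rho_t,\nu)$. Then $W(t+s)\le\frac12\mathbb E|X_{t+s}-\mathcal T_t(X_t)|^2$, with equality at $s=0$. Taking symmetric second differences gives, in the sense of distributions,
$$W''\le\mathbb E|\bar v|^2+\mathbb E\langle\ddot X_t,X_t-\mathcal T_t(X_t)\rangle\le\mathbb E|v_t|^2-\mathbb E\operatorname{tr}(\Theta\nabla\mathcal T_t)+\mathbb E\langle A_t,\tilde x_t-x_t'\rangle .$$
The second step integrates by parts with cutoffs and drops the singular part of the derivative of $\mathcal T_t$, which is positive semidefinite.

We now use three relations:
$$\operatorname{tr}(\Theta\nabla\mathcal T_t)\ge d+\log\det\Theta+\log\det\nabla\mathcal T_t,$$
$$\mathbb E\log\det\nabla\mathcal T_t=\mathrm{KL}(\tilde\rho_t\|\nu)+\mathbb E[U(x_t')-U(\tilde x_t)],$$
$$\mathbb E\big[|v_t|^2-d-\log\det\Theta\big]\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_t\mid\tilde x_t)\,\|\,\mathcal N(0,I)\big)\le2K(t)-2\,\mathrm{KL}(\tilde\rho_t\|\nu)+o(1).$$
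The second is the Monge–Ampère equation (McCann 1997). The third holds because Gaussians maximize entropy at fixed covariance, and because adding $\xi$ cannot decrease the differential entropy of $(x_t,v_t)$.

Together they bound $W''$ by the expression in braces, up to an $o(1)$ term that is uniform in $t$. Since $\bar v=0$ at time $0$, we have $W(s)\le W(0)+o(s)$. Integrate twice, and use $W(6)\ge0$ and $W(0)\le2K(0)+o(1)$. The last bound follows from (P2). ∎

**Lemma 9.** *The output $\rho^+$ of an epoch satisfies $\mathrm{KL}(\rho^+\|\nu)\le\frac34\mathrm{KL}(\rho\|\nu)+5/M$.*

*Proof.* Lemma 7 with $\beta=\beta'=0$ gives $K(t)\le K(0)+6/M$.

Put $u_i=\langle\nabla y_i(x_t),x_t-x_t'\rangle$, and let $\hat u_i$ be $u_i$ clipped to $[-y_i,y_i]$. Both $|u_i-\hat u_i|$ and $\hat u_i^2/y_i$ are at most $F_{y_i}(u_i)$. Apply Lemma 7 on $[0,6]$ with
$$\beta_i=-(6-t)\,\gamma\hat u_i/\bar r_i,\qquad \beta_i'=-(6-t)\,\lambda_i\hat u_i\,\mathbf 1\{i\text{ not stale}\}/r_i .$$
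These functions also depend on $\xi$. That is allowed, because we can apply the lemma to their averages over $\xi$ and use Jensen's inequality.

Since $\bar r_i\ge By_i/2$, the quadratic terms are at most $(6-t)\gamma F_{y_i}(u_i)$. For a stale index, the omitted term $(6-t)\lambda_i\chi_i\hat u_i$ has size at most $y_i$, so the last term in Lemma 7 absorbs it. Using $K(6)\ge0$, (13) and $|\gamma\zeta_i+\lambda_i\chi_i|\le4\gamma$, we get
$$\int_0^6(6-t)\,\mathbb E\langle A_t+\nabla U(x_t),x_t-x_t'\rangle\,dt\le K(0)+\frac6M+5\gamma\int_0^6(6-t)\sum_i\mathbb EF_{y_i}(u_i)\,dt. \tag{14}$$

Next, $u_i=y_i-y_i'+D_i(x_t',x_t)$. If $y_i,y_i'\le M$, then (9) gives $F_{y_i}(y_i-y_i')\le4D_{\psi_i}(y_i',y_i)/\vartheta$. Otherwise this quantity is at most $\max\{y_i,y_i'\}$. Since $F_{y_i}$ is 2-Lipschitz, Lemma 6 yields
$$\sum_i\mathbb EF_{y_i}(u_i)\le\frac4\vartheta\,\mathbb ED_U(x_t',x_t)+8\,\mathrm{KL}(\mathrm{Law}(x_t)\|\nu)+\frac2M. \tag{15}$$

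Insert (14) and (15) into Lemma 8. Since $20\gamma\le\vartheta$, the terms containing $D_U$ have a nonpositive sum and can be dropped. Let $\varsigma\to0$, using lower semicontinuity and Fatou's lemma. With
$$\bar K=\frac1{18}\int_0^6(6-t)\,\mathrm{KL}(\mathrm{Law}(x_t)\|\nu)\,dt,$$
we obtain
$$(3-40\gamma)\bar K\le\tfrac{13}6K(0)+13/M .$$
Finally, $\mathrm{KL}(\rho^+\|\nu)\le\bar K$ by convexity. ∎

*Proof of Proposition 2.* Iterating Lemma 9 for $\lceil4\log M\rceil$ epochs gives the accuracy claim. It also shows that $K(t)\le K_0+1$ throughout every epoch.

The initial Gaussian has $\mathbb EY\le Y(x)+d/2$. Two applications of Lemma 6 then give $\mathbb EY(x_t)\le CV/\vartheta$. By (P1) applied to $\Pi$,
$$\mathbb E\sum_i|R_i-y_i|\le2(K(t)+N)/\gamma .$$
Thus $\mathbb E\sum_i\max\{R_i,B\}\le CV/\gamma$. Cauchy–Schwarz gives
$$\mathbb E\sum_ir_i\le C\gamma^{-3}\big(V+\sqrt{N\ell V}\big).$$
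Each epoch costs $N$ queries for the initial renewals, plus one query per clock ring during at most 6 units of time. ∎

### E. Proof of Theorem 1

Consider any Step of the ideal algorithm. For some $t$, and conditionally on $\mathcal F_t$, its input has law $\rho_t$. Its snapshot is independent of the input and has the law of $\mathrm{Snap}(t)$.

By Lemma 2 and $|u|\le F_h(u)+h$, we have $\mathbb E_{\rho_t\otimes a_t}D\le C(N+G)$. Hence
$$\mathbb EY(x)\le NB+Cm(N+G).$$
By (6), $\mathbb E|\nabla f(z)|^2\le C\kappa G$. Markov's inequality and Lemma 1 show that the Step is irregular with probability at most $M^{-1/2}$, provided $C_2$ is large.

For a regular Step, $U$ is $4\kappa$-smooth, so $K_0\le-\log\nu(x)+CG$. By Bayes' rule,
$$-\log\nu(x)=-\log p^*(x)+\log\frac{d(p^*)^S}{d\delta_x^S}(w).$$
Under $w\sim\delta_x^S$, the positive part of the last term has mean at most 1. Also $-\log p^*(x)\le f(x)-f^*+Cd$. With (6), this gives $\mathbb E[K_0;\text{regular}]\le CG$.

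Now couple the actual and ideal algorithms, one Step at a time. Say that the coupling *fails* at the first Step that is irregular or produces different outputs. There are at most $C\Lambda^7$ Steps. By Proposition 2 and Pinsker's inequality, the failure probability is at most $C\Lambda^7\sqrt{G/M}\le\epsilon/4$.

Include the passes that compute the offsets and $\nabla f(z)$. By Proposition 2 and Jensen's inequality, the expected number of queries up to and including the first failure is at most
$$\mathsf Q=C\Lambda^C\big(N+d+\sqrt{\kappa(N+d)}\big).$$

The cap in Theorem 1 is the following rule: return $x_0$ as soon as a Step is found to be irregular or $4\mathsf Q/\epsilon$ queries have been used. The probability of reaching this query limit without a failure is at most $\epsilon/4$. With Proposition 1, the total variation error is therefore at most $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$. The expected number of queries is at most $\mathsf Q+(\epsilon/4)(4\mathsf Q/\epsilon)=2\mathsf Q$. ∎
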